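# The Inner Complexity of Inexact FISTA with and without Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative error rule with delay of Grillo, Helou and Santos lets inexact FISTA spend the slack of one iteration as tolerance in the next. We ask whether this changes the order of the total inner work, and answer with matching upper and lower bounds over all deterministic inner solvers, arbitrary warm starts included.

For minimizing $f(x)+g(Kx)+h(x)$ to accuracy $\varepsilon$, the plain relative error rule costs $\Theta(\varepsilon^{-3/2})$ products with $K$ and $K^T$. This order persists if one recycles all the slack of the smooth term and any fixed fraction, smaller than one, of the slack of the nonsmooth term. Recycling all of the latter lowers the cost to $\Theta(\varepsilon^{-5/4})$. Adding a small absolute tolerance then gives the optimal order $\Theta(\varepsilon^{-1})$.

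**Keywords:** Inexact Proximal Gradient, Relative Error Rules, Oracle Complexity

## 1. Introduction

We study the problem

$$\min_x\{F(x):=f(x)+\phi(x)\},\qquad \phi(x):=g(Kx)+h(x), \tag{1}$$

in a Euclidean space of arbitrary finite dimension.

**Assumption 1.** *For given $L,M,R>0$:*

- *$f$ is convex and $L$-smooth;*
- *$g$ is convex and $1$-Lipschitz, and $K$ is a matrix with $\|K\|\le M$;*
- *$h$ is proper, closed and convex;*
- *the starting point $x_0\in\operatorname{dom}h$ is within distance $R$ of a minimizer $x_*$.*

An $\varepsilon$-solution is a point with $F(x)-F(x_*)\le\varepsilon$. Throughout, we write

$$N:=\sqrt{LR^2/\varepsilon},\qquad Q:=MR/\varepsilon .$$

FISTA [2] finds an $\varepsilon$-solution in $O(N)$ iterations. Each requires the proximal operator of $\phi$, which in general must be approximated by an inner solver using products with $K$ and $K^T$. An error rule tells the solver when to stop. Absolute rules appear in [18, 21], relative rules in [3, 14, 19], and mixed rules in [1].

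Grillo, Helou and Santos [4] enlarge the relative rule of Bello-Cruz et al. [3] by three gaps left over from the preceding iteration. Two of them, $\Delta_a$ and $\Delta_b$, come from $f$, and the third, $\Delta_c$, comes from $\phi$. In their experiments this *delay* divides the number of inner iterations by about three to six, and they single out the variant that recycles only $\Delta_a$. Their bound on the objective gap is the same for all variants. Does the delay save only a constant factor?

Existing counts of inner work concern particular inner solvers. These include the estimates of [13, 21], and the bound $O(\varepsilon^{-1/2}\log\varepsilon^{-1})$ of Li and Wang [11], which relies on polyhedral structure and a quadratic growth constant. On the class (1), accelerated gradient sliding [10] uses $O(N)$ gradients and $O(Q)$ products, and the order $Q$ is optimal [15, 17]. Sliding and the related methods [9, 12] work with a smooth or smoothed term, so they do not enforce an error rule for $\phi$ itself. To our knowledge, the cost that a relative rule imposes on *every* inner solver has not been determined.

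**Contributions.** We give the three gaps weights $\beta_a,\beta_b,\beta_c\in[0,1]$ and determine the number of products needed by the best inner solver.

(i) For each fixed $\beta_c<1$ it is $\Theta(QN)$, whatever $\beta_a$ and $\beta_b$ are. This covers the rule of [3] and the variant singled out in [4].

(ii) For $\beta_c=1$ it is $\Theta(Q\sqrt N)$. The full delay is therefore polynomially cheaper than the undelayed rule under any warm start.

(iii) The gain of order $\sqrt N$ persists when an absolute tolerance up to order $\varepsilon/N$ is added. At that tolerance, the fully delayed rule costs $\Theta(Q)$.

## 2. Error rules and their inner complexity

We write $\partial_\epsilon\phi(x)$ for the set of $w$ such that $\phi(u)\ge\phi(x)+\langle w,u-x\rangle-\epsilon$ for all $u$. Let $t_0=0$, $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$ and $\theta_k=1-1/t_k$. For $k\geq1$,

$$t_k^2\theta_k=t_{k-1}^2,\qquad \sum_{i\le k}t_i=t_k^2,\qquad \tfrac{k+1}2\le t_k\le k,\qquad 0\le t_{k+1}-t_k\le1 .$$

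**Framework 1.** *Fix $\tau,\sigma>0$ with $\nu:=1-\tau-\sigma>0$, weights $\beta_a,\beta_b,\beta_c\in[0,1]$, and $\eta\ge0$. Put $\rho=\tau/L$, $x_{-1}=x_0$, $v_0=0$ and $\delta_0=0$. Iteration $k\geq 1$ forms*

$$y_k=x_{k-1}+\frac{t_{k-1}-1}{t_k}(x_{k-1}-x_{k-2})-\frac{t_{k-1}}{t_k}\rho v_{k-1} \tag{2}$$

*and obtains a triple $(x_k,v_k,\epsilon_k)$, $\epsilon_k\geq0$, such that, with $d_k:=(y_k-x_k)/\rho$,*

$$w_k:=v_k+d_k-\nabla f(y_k)\in\partial_{\epsilon_k}\phi(x_k), \tag{3}$$

$$\frac\rho2\|v_k\|^2+\epsilon_k\le\frac{\sigma\rho}2\|d_k\|^2+\delta_{k-1}+\eta. \tag{4}$$

*The delayed tolerance is*

$$\delta_k=\theta_{k+1}\big(\beta_a\Delta_a^k+\theta_k(\beta_b\Delta_b^k+\beta_c\Delta_c^k)\big), \tag{5}$$

*where*

$$\begin{aligned}
\Delta_a^k&=f(y_k)+\langle\nabla f(y_k),x_k-y_k\rangle+\tfrac L2\|x_k-y_k\|^2-f(x_k),\\
\Delta_b^k&=f(x_{k-1})-f(y_k)-\langle\nabla f(y_k),x_{k-1}-y_k\rangle,\\
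\Delta_c^k&=\phi(x_{k-1})-\phi(x_k)-\langle w_k,x_{k-1}-x_k\rangle+\epsilon_k .
\end{aligned}$$

All three gaps are nonnegative, and $\Delta_a^k\le\frac{\tau\rho}2\|d_k\|^2$.

**Remark 1.** For $\eta=0$, this is Algorithm 1 of [4] with $L_1^0=L$, $\vartheta_k=0$, $\bar\delta_0=0$ and $\alpha_1^0=\nu/\rho$. No step is then rejected. The options BT, BTa and BTabc of [4] have weights $(0,0,0)$, $(1,0,0)$ and $(1,1,1)$. The first is the rule of [3].

**Definition 1 (Inner complexity).** *An inner solver is a deterministic procedure, with unlimited memory and computation, that knows $g,h,x_0,L,M,R,\varepsilon$ and the parameters of Framework 1. At iteration $k$ it receives $f(y_k)$ and $\nabla f(y_k)$, and requests products $Kx$ and $K^Tu$ at vectors of its choice. It then either stops the method and outputs a point, or returns a triple. In the latter case it receives $Kx_k$, which counts as a product, and afterwards $f(x_k)$ and $\nabla f(x_k)$.*

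*The solver is admissible if, on every problem satisfying Assumption 1, its triples obey (3)–(4) and it eventually outputs an $\varepsilon$-solution. The inner complexity $\mathcal C$ is the least worst-case number of products of an admissible solver.*

**Assumption 2.** *We have $Q\ge N\ge1$ and $0\le\eta\le\sqrt\tau\,\varepsilon/(6N)$.*

The first condition just says that $\varepsilon\le\min\{M^2/L,LR^2\}$. We measure the absolute tolerance by

$$\chi:=\sqrt{1+N^2\eta/\varepsilon}\in[1,\sqrt{2N}].$$

All implied constants, and all thresholds in the phrase "$N$ large", depend only on $\tau,\sigma,\beta_c$.

The next two lemmas follow the analysis of [3, 4]. We separate out the parts that do not use (4), since we will apply them to blocks of coordinates.

**Lemma 1.** *Let $z_k:=x_{k-1}+t_k(x_k-\rho v_k-x_{k-1})$, so that $z_0=x_0$. Then (2) implies*

$$y_k=\theta_kx_{k-1}+z_{k-1}/t_k,\qquad z_k=z_{k-1}-\rho t_k(v_k+d_k), \tag{6}$$

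*and, for every point $u$,*

$$\max\{\|x_k-u\|,\|y_{k+1}-u\|\}\le\max_{i\le k}\|z_i-u\|+\rho\Big(\sum_{i\le k}t_i^2\|v_i\|^2\Big)^{1/2}. \tag{7}$$

*Proof.* Substitution gives (6), and hence $x_k=\theta_kx_{k-1}+z_k/t_k+\rho v_k$. Therefore
$$t_k^2(x_k-u)=\sum_{i\le k}t_i(z_i-u)+\rho\sum_{i\le k}t_i^2v_i.$$
The Cauchy–Schwarz inequality and $(\sum_{i\le k} t_i^2)^{1/2}\le t_k^2$ give the bound for $x_k$. The point $y_{k+1}$ is a convex combination of $x_k$ and $z_k$. □

**Lemma 2.** *Let $E_k:=t_k^2(F(x_k)-F(x_*))+\frac1{2\rho}\|z_k-x_*\|^2$. Then (2) and (3) imply*

$$E_{k-1}-E_k\ge t_k^2\Big[\Delta_a^k+\theta_k(\Delta_b^k+\Delta_c^k)+\frac{(1-\tau)\rho}2\|d_k\|^2-\frac\rho2\|v_k\|^2-\epsilon_k\Big]. \tag{8}$$

*If (4) and (5) also hold, then*

$$E_k+\frac{\nu\rho}2\sum_{i\le k}t_i^2\|d_i\|^2\le\frac{R^2}{2\rho}+\eta kt_k^2. \tag{9}$$

*Proof.* The affine function
$$l(x)=f(y_k)+\langle\nabla f(y_k),x-y_k\rangle+\phi(x_k)+\langle w_k,x-x_k\rangle-\epsilon_k$$
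minorizes $F$ and has slope $G=v_k+d_k$. Moreover,

$$l(x_k)=F(x_k)+\Delta_a^k-\tfrac{\tau\rho}2\|d_k\|^2-\epsilon_k,\qquad l(x_{k-1})=F(x_{k-1})-\Delta_b^k-\Delta_c^k. \tag{10}$$

By (6),

$$\begin{aligned}\theta_kl(x_{k-1})+\frac{l(x_*)}{t_k}&=l(x_k)+\rho\langle G,d_k\rangle+\frac{\langle G,x_*-z_{k-1}\rangle}{t_k}\\&=l(x_k)+\frac\rho2(\|d_k\|^2-\|v_k\|^2)+\frac{\|z_k-x_*\|^2-\|z_{k-1}-x_*\|^2}{2\rho t_k^2}.\end{aligned}$$

Multiplying by $t_k^2$ and using (10) and $l(x_*)\le F(x_*)$ gives (8). By (4) and (5), the right-hand side of (8) is at least
$$t_{k+1}^2\delta_k-t_k^2\delta_{k-1}+t_k^2\big(\tfrac{\nu\rho}2\|d_k\|^2-\eta\big).$$
Summation gives (9). □

## 3. Evaluation of the error rules

Following Nesterov [16], let $g_\mu$ be the Moreau envelope of $g$ with parameter $\mu>0$, and let $\phi_\mu=g_\mu\circ K+h$. The function $g_\mu$ is $1/\mu$-smooth. The difference $g-g_\mu$ lies in $[0,\mu/2]$ and is nondecreasing in $\mu$.

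We first satisfy a relative rule for $\phi_\mu$. Using an accelerated inner method for such a condition is an idea of He and Monteiro [6]; see also [9]. The recursion below is the standard one of [16, 20].

**Lemma 3.** *Given $y$, $\nabla f(y)$ and $\mu>0$, at most $2\lceil M\sqrt{112\rho/(\sigma\mu)}\rceil$ products suffice to find $(x,v,\tilde\epsilon)$ such that, with $d=(y-x)/\rho$,*

$$v+d-\nabla f(y)\in\partial_{\tilde\epsilon}\phi_\mu(x),\qquad \frac\rho2\|v\|^2+\tilde\epsilon\le\frac{\sigma\rho}8\|d\|^2. \tag{11}$$

*Proof.* Put $\psi=g_\mu\circ K$, $L_\mu=M^2/\mu$ and $c=\langle\nabla f(y),\cdot\rangle+h+\frac1{2\rho}\|\cdot-y\|^2$. Start from $A_0=0$ and $p_0=q_0=y$. Define $a_j>0$ by $L_\mu a_j^2=A_j:=A_{j-1}+a_j$, so that $A_j\ge j^2/(4L_\mu)$. Let $\psi_j$ be the linearization of $\psi$ at $u_j=(A_{j-1}p_{j-1}+a_jq_{j-1})/A_j$, and set

$$\Psi_j=\tfrac12\|\cdot-y\|^2+\sum_{i\le j}a_i(\psi_i+c),\quad q_j=\operatorname{argmin}\Psi_j,\quad p_j=\frac{A_{j-1}p_{j-1}+a_jq_j}{A_j}.$$

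Each step uses two products and the proximal operators of $g$ and $h$. We have $\Psi_j(q_j)\ge A_j(\psi+c)(p_j)$ by induction, since strong convexity of $\Psi_{j-1}$ and $\psi\ge\psi_j$ give

$$\Psi_j(q_j)\ge A_j(\psi_j+c)(p_j)+\tfrac12\|q_j-q_{j-1}\|^2=A_j\Big[(\psi_j+c)(p_j)+\tfrac{L_\mu}2\|p_j-u_j\|^2\Big].$$

Stop as soon as $\lambda:=\rho/A_j\le\sigma/28$, and put $x=p_j$ and $q=q_j$. Write $\Psi_j/A_j=\underline\Phi+\frac{1+\lambda}{2\rho}\|\cdot-y\|^2$, where $\underline\Phi$ is a convex minorant of $\Phi=\langle\nabla f(y),\cdot\rangle+\phi_\mu$. Then $G:=(1+\lambda)(y-q)/\rho$ belongs to $\partial\underline\Phi(q)$. Hence $G\in\partial_{\tilde\epsilon}\Phi(x)$ for $\tilde\epsilon:=\Phi(x)-\underline\Phi(q)-\langle G,x-q\rangle\geq0$. The inductive inequality becomes

$$\tilde\epsilon+\frac{1+\lambda}{2\rho}\|x-q\|^2\le\frac{\lambda\rho}2\|d\|^2 .$$

Thus $v:=G-d=(1+\lambda)(x-q)/\rho+\lambda d$ satisfies $\|v\|^2\le6\lambda\|d\|^2$. Consequently $\frac\rho2\|v\|^2+\tilde\epsilon\le\frac72\lambda\rho\|d\|^2$, which gives (11). □

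Passing from $\phi_\mu$ to $\phi$ adds $\phi(x)-\phi_\mu(x)$ to the error. Two properties of $\Delta_c$ let us afford a growing $\mu$. The smoothing error paid at $x_k$ reappears in $\Delta_c^{k+1}$. Also, if the solver reports the largest $\epsilon_k$ allowed by (4), its unused tolerance reappears in $\Delta_c^k$.

**Algorithm 1: An inner solver that saves its tolerance**

**Data:** $\bar k=\lceil2N/\sqrt\tau\rceil$, $\ \gamma_0=\sqrt\nu\,\varepsilon/(18R)$, $\ \mu_1=I:=\eta+\frac38\sigma\rho\gamma_0^2$.

At iteration $k=1,\dots,\bar k$:

1. Compute $(x_k,v_k,\tilde\epsilon_k)$ by Lemma 3 with $y=y_k$ and $\mu=\mu_k$.
2. If $\|d_k\|\le\gamma_0$, stop and output $x_k$.
3. Set $\epsilon_k=\frac{\sigma\rho}2\|d_k\|^2+\delta_{k-1}+\eta-\frac\rho2\|v_k\|^2$.
4. If $k=\bar k$, stop and output $x_k$. Otherwise return $(x_k,v_k,\epsilon_k)$ and set $\mu_{k+1}=I+\beta_c\theta_k\theta_{k+1}\mu_k$.

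**Lemma 4.** *Every triple formed on line 3 satisfies (3) and (4), and*

$$\frac{I}{1-\beta_c+5/k}\le\mu_k\le kI. \tag{12}$$

*Proof.* The coefficients $\beta_c\theta_k\theta_{k+1}$ are nondecreasing and lie in $[0,1]$. Hence $\mu_k$ is nondecreasing and at most $kI$. The coefficients are also at least $\beta_c-4/k$. If the lower bound in (12) holds at $k$, then

$$\frac{\mu_{k+1}}I\ge1+\frac{\beta_c-4/k}{1-\beta_c+5/k}=\frac{1+1/k}{1-\beta_c+5/k}\ge\frac1{1-\beta_c+5/(k+1)}.$$

This proves (12). Relation (4) holds with equality. For (3), let $r_k=\phi(x_k)-\phi_{\mu_k}(x_k)\in[0,\mu_k/2]$ and $r_0=0$. By (11) and line 2,

$$w_k\in\partial_{\tilde\epsilon_k+r_k}\phi(x_k),\qquad \epsilon_k-\tilde\epsilon_k\ge\delta_{k-1}+I.$$

We prove by induction that $\delta_{k-1}+r_{k-1}+I\ge\mu_k$, which is clear for $k=1$. Suppose it holds at $k$. Since $r_k+r_{k-1}\le\mu_k$, we get $r_k\le\delta_{k-1}+I\le\epsilon_k-\tilde\epsilon_k$, and (3) follows. The inclusion in (11) and the monotonicity of $\mu_k$ give

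$$\Delta_c^k\ge r_{k-1}-r_k+\epsilon_k-\tilde\epsilon_k\ge\mu_k-r_k .$$

By (5), $\delta_k+r_k\ge\beta_c\theta_k\theta_{k+1}\mu_k=\mu_{k+1}-I$, which closes the induction. □

**Theorem 1.** *Under Assumption 2, Algorithm 1 is admissible and uses $O(N)$ outer iterations. Consequently,*

$$\mathcal C=O\Big(\frac Q\chi\big(N\sqrt{1-\beta_c}+\sqrt N\big)\Big),$$

*with a constant that depends only on $\tau$ and $\sigma$.*

*Proof.* We have $\bar k\le3N/\sqrt\tau$, so $\bar k\eta\le\varepsilon/2$. If the algorithm stops on line 4, then (9) gives
$$F(x_{\bar k})-F(x_*)\le\frac{2LR^2}{\tau\bar k^2}+\bar k\eta\le\varepsilon.$$

Suppose it stops on line 2 of iteration $k$. For all earlier iterations, the right-hand side of (9) is at most $5R^2/\rho$. Since $\|v_i\|\le\|d_i\|/2$ by (11), inequality (7) gives
$$\|y_k-x_*\|\le4R+2R/\sqrt\nu\le6R/\sqrt\nu.$$
Use the minorant $l$ of Lemma 2, with $\tilde\epsilon_k+r_k$ in place of $\epsilon_k$. With $G=v_k+d_k$, we obtain

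$$F(x_k)-F(x_*)\le\langle G,y_k-x_*\rangle-\rho\langle G,d_k\rangle+\tfrac{\tau\rho}2\|d_k\|^2+\tilde\epsilon_k+r_k .$$

The three middle terms have nonpositive sum, because $\langle G,d_k\rangle\ge\frac12\|d_k\|^2$ and $\tau+\sigma<1$. The first term is at most $9\gamma_0R/\sqrt\nu=\varepsilon/2$. Finally, $r_k\le\bar kI/2\le\varepsilon/2$. Thus the solver is admissible.

Since $I=\Omega(\chi^2\varepsilon/N^2)$, Lemma 3 and (12) bound the number of products in iteration $k$ by
$$O\Big(1+\frac Q\chi\sqrt{1-\beta_c+5/k}\Big).$$
Sum over $k\le\bar k$ and use $N\le Q\le\sqrt2\,Q\sqrt N/\chi$. □

## 4. Lower bounds

### 4.1. A family of problems

The hard problems have two independent parts. The first is a long, shallow slope, which keeps the method running while producing little slack. The second contributes little to the objective, but the error rule forces the solver to resolve it accurately.

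Let $\kappa>0$ be a small constant, fixed in Lemma 6, and set

$$n=\lfloor\kappa N\rfloor,\quad\gamma=\frac{8\varepsilon}R,\quad\ell=\frac{\chi\gamma}L,\quad C_0=\frac{233}\nu,\quad\Lambda^2=\frac{256C_0}{\sqrt\tau}.$$

Then $\max\{\eta,\rho\gamma^2\}\le L\ell^2$ and $\ell^2n^3\le128\kappa^3R^2$. We assume $N\ge8$.

Write $x=(s,\xi,p)\in\mathbb R\times\mathbb R^D\times\mathbb R^D$. Take $x_0=0$, $h=0$, $g=\|\cdot\|$ and $f(x)=f_0(s)+f_1(\xi)$. Here

$$f_0(s)=H(s-s_*)-H(s_*),\qquad H(u)=\max_{|\lambda|\le\gamma}\Big\{\lambda u-\frac{\lambda^2}{2L}\Big\},\qquad s_*\in\Big\{\frac R4,\frac{3R}4\Big\}.$$

The function $f_0$ is convex, $L$-smooth and $\gamma$-Lipschitz. For both values of $s_*$, it equals $-\gamma s$ on $s\le R/8$. The function $f_1$ is convex, $L$-smooth and nonnegative, and it vanishes at some $\bar\xi$ with $\|\bar\xi\|^2\le\Lambda^2\ell^2n^3$.

For a parameter $\omega\in(0,M/4]$, put $r=1-2\omega/M$ and $a=\sqrt{1-r^2}$. Define

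$$Kx=\frac M2\big(p-S(a\xi,rp)\big),$$

where $S:\mathbb R^{2D}\to\mathbb R^D$ is linear with $\|S\|\le1$. Then $\|K\|\le M$. The $p$-block of $K^Tu$ has norm at least $\frac M2(1-r)\|u\|$, so

$$\|K^Tu\|\ge\omega\|u\|\quad\text{for all }u. \tag{13}$$

The contraction $p\mapsto S(a\bar\xi,rp)$ has a fixed point $\bar p$. From $\|\bar p\|^2\le a^2\|\bar\xi\|^2+r^2\|\bar p\|^2$ we get $\|\bar p\|\le\|\bar\xi\|$. Thus $F_1:=f_1+\phi$ attains its minimum value $0$ at $(\bar\xi,\bar p)$.

The following lemma explains why recycling $\Delta_b$ does not help. Its proof uses only (2), so it also applies to a single block of a separable $f$.

**Lemma 5.** *If $f$ is $\Gamma$-Lipschitz, then*

$$\sum_{k\le m}t_k^2\theta_k\Delta_b^k\le7m\rho\Gamma\sum_{k\le m}t_k(\|d_k\|+\|v_k\|).$$

*Proof.* Let $Y_k=\rho t_k(\|d_k\|+\|v_k\|)$ and $Y=\sum_{k\le m}Y_k$. The vectors $\zeta_k=z_k-x_k=t_{k+1}(y_{k+1}-x_k)$ satisfy $\zeta_0=0$ and
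$$\zeta_k=\theta_k\zeta_{k-1}-\rho(t_k-1)d_k-\rho t_kv_k.$$
Hence $\|\zeta_k-\theta_k\zeta_{k-1}\|\le Y_k$ and $\|\zeta_k\|\le Y$. For $\pi_k:=f(y_{k+1})-f(x_k)$, this gives $t_{k+1}|\pi_k|\le\Gamma Y$. Convexity and Lipschitz continuity give

$$\langle\nabla f(y_k),y_{k+1}-x_k\rangle\le\pi_k+2\rho\Gamma\|d_k\|.$$

Therefore

$$\begin{aligned}t_k^2\theta_k\Delta_b^k&=t_k\langle\nabla f(y_k),\theta_k\zeta_{k-1}\rangle-t_{k-1}^2\pi_{k-1}\\&\le t_kt_{k+1}\pi_k-t_{k-1}^2\pi_{k-1}+(2t_{k+1}+t_k)\Gamma Y_k .\end{aligned}$$

The sum over $k\leq m$ is at most $t_m^2\pi_m+\sum_{k\le m}t_k|\pi_k|+5m\Gamma Y\le7m\Gamma Y$. □

**Lemma 6.** *On a problem of this family, any $m\le n$ iterations of Framework 1 satisfy*

$$t_m^2F_1(x_m)+\sum_{k\le m}t_k^2\Big[(1-\beta_c)\theta_k\Delta_c^k+\frac{\nu\rho}4\|d_k\|^2\Big]\le\frac{\|\bar\xi\|^2}\rho+C_0L\ell^2n^3. \tag{14}$$

*If $\kappa=\kappa(\tau,\sigma)$ is small enough, the problem satisfies Assumption 1, and $|s|\le R/8$ at $x_m$ and $y_{m+1}$.*

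*Proof.* A prime denotes the $s$-coordinate of a vector, or the part of a gap that comes from this coordinate. Since $\phi$ does not depend on $s$, we have $w_k'=0$. Hence $|v_k'+d_k'|\le\gamma$, and so $(v_k')^2-(d_k')^2\ge-2\gamma|d_k'|$.

Apply (8) to $F_1$ in the block $(\xi,p)$, with minimizer $(\bar\xi,\bar p)$, and call the energy $\hat E_k$. Inserting (4), (5) and $(\Delta_a^k)'\le\frac{\tau\rho}2(d_k')^2$ yields

$$\begin{aligned}\hat E_{k-1}-\hat E_k\ge{}&t_{k+1}^2\delta_k-t_k^2\delta_{k-1}\\&+t_k^2\Big[(1-\beta_c)\theta_k\Delta_c^k+\frac{\nu\rho}2\|d_k\|^2-\rho\gamma|d_k'|-\theta_k(\Delta_b^k)'-\eta\Big].\end{aligned}$$

By Lemma 5 for $f_0$, the bound $|v_k'|\le|d_k'|+\gamma$, and Young's inequality,

$$\begin{aligned}\sum_{k\le m}t_k^2\big[\rho\gamma|d_k'|+\theta_k(\Delta_b^k)'\big]&\le15n\rho\gamma\sum_{k\le m}t_k\|d_k\|+7\rho\gamma^2n^3\\&\le\frac{\nu\rho}4\sum_{k\le m}t_k^2\|d_k\|^2+\frac{232}\nu\rho\gamma^2n^3 .\end{aligned}$$

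Since $\hat E_0\le\|\bar\xi\|^2/\rho$, summation gives (14).

By (6), $|z_k'|\le\rho\gamma t_k^2\le8\kappa^2R$. By (14),
$$\rho\Big(\sum_{k\le m}t_k^2(v_k')^2\Big)^{1/2}=O(\ell n^{3/2})=O(\kappa^{3/2}R),$$
with constants depending only on $\tau$ and $\sigma$. For small $\kappa$, inequality (7) in the $s$-coordinate gives $|s|\le R/8$. Finally, $\|x_*\|^2\le\frac9{16}R^2+256\Lambda^2\kappa^3R^2\le R^2$ for small $\kappa$. □

### 4.2. The resisting oracle

Fix an admissible solver that always uses at most $P$ products. We construct $S$ and $f_1$ while it runs, by the resisting-oracle method of [8, 15].

A unit vector of $\mathbb R^D$ is *fresh* if it is orthogonal to the $\xi$- and $p$-blocks of all points submitted so far to $f$ or $K$, to all arguments of $K^T$ so far, and to all earlier fresh vectors. We take $D$ large enough, in terms of $P$ and $n$, that fresh vectors are always available.

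We maintain $S=\sum_lb_lq_l^T$, starting from $S=0$. When $Kx$ is requested and $(a\xi,rp)$ is outside the span of the existing $q_l$, we add one $q_l$ by Gram–Schmidt and choose $b_l$ fresh. All products are answered with the current $S$. Later terms do not change these answers, because later $q_l$ are orthogonal to earlier arguments of $S$, and later $b_l$ are orthogonal to earlier arguments of $S^T$. Both families are orthonormal, so $\|S\|\le1$.

Queries to $f_0$ are answered with $-\gamma s$. The function $f_1$ is built from further fresh vectors, by rules given below that also never contradict earlier answers.

**Lemma 7.** *Against this oracle the solver completes $n$ iterations, and they form its run on a problem of the family.*

*Proof.* Interrupt the construction at the first of four events:

- the solver stops;
- it requests product number $P+1$;
- a point with $s>R/8$ is submitted to $f$;
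- iteration $n$ ends.

Complete $f_1$ with fresh vectors if necessary. For either value of $s_*$, the history is then the solver's history on a problem satisfying Assumption 1. The choice of $P$ excludes the second event, and Lemma 6 excludes the third.

If the solver outputs a point with first coordinate $\hat s$, choose $s_*$ with $|\hat s-s_*|\ge R/4$. The objective gap is at least $H(R/4)=2\varepsilon-32\varepsilon/N^2>\varepsilon$, contradicting admissibility. □

The next lemma says that moving along a new direction is penalized by $\phi$ until many products have been spent, whatever was computed before.

**Lemma 8.** *Let $T=M/(8\omega)$, and let $e$ be a fresh vector chosen for $f_1$. If $Kx$ is computed before $e$ is chosen, or among the first $\lfloor T\rfloor$ products afterwards, then*

$$\phi(x)\ge\omega|\langle e,\xi\rangle|.$$

*Proof.* In the first case $\langle e,\xi\rangle=0$. In the second, relabel as $(b_l,q_l)$, $1\le l\le j\le T$, the pairs created after $e$, up to and including this product. Define

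$$c_i=\langle q_i,(a\xi,rp)\rangle,\qquad u_i=\langle q_i,(e,0)\rangle,\qquad W_{li}=\langle q_i,(0,b_l)\rangle .$$

The vector $(a\xi,rp)$ lies in the span of these $q_i$ and the older ones. The vectors $(e,0)$ and $(0,b_l)$ are orthogonal to the older ones. Hence $a\langle e,\xi\rangle=u^Tc$ and $r\langle b_l,p\rangle=(Wc)_l$. It follows that $\varrho:=Wc/r-c$ lists the components of $\frac2MKx$ along $b_1,\dots,b_j$, so $\phi(x)\ge\frac M2\|\varrho\|$.

Freshness gives $W_{li}=0$ for $i\le l$. Thus $W^j=0$ and $c=-\sum_{i=0}^{j-1}r^{-i}W^i\varrho$. Bessel's inequality gives $(u^Tc')^2+\|Wc'\|^2\le\|c'\|^2$ for every $c'$. Taking $c'=W^i\varrho$ and telescoping, we get $\sum_i(u^TW^i\varrho)^2\le\|\varrho\|^2$. By Cauchy–Schwarz,

$$a^2\langle e,\xi\rangle^2\le\|\varrho\|^2\sum_{i=0}^{j-1}r^{-2i}\le2T\|\varrho\|^2,$$

since $T=1/(4(1-r))$ and $r^{2i}\ge1-2i(1-r)\ge\frac12$. As $a^2\ge1-r$, we conclude that $\|\varrho\|\ge(1-r)|\langle e,\xi\rangle|$. □

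### 4.3. Arbitrary weights

**Theorem 2.** *Under Assumption 2 and for $N$ large, $\mathcal C=\Omega(Q\sqrt N/\chi)$ for all weights.*

*Proof.* Choose $e$ at the start. Let $\bar u=\ell n^{3/2}$ and $f_1(\xi)=\frac L2(\langle e,\xi\rangle-\bar u)^2$, with $\bar\xi=\bar ue$. Set

$$C_1=4(1/\tau+C_0),\qquad\omega=4C_1L\bar u/n^2=4C_1\chi\gamma/\sqrt n .$$

Since $\gamma=8M/Q$ and $\chi/Q\le\sqrt{2/N}$, we have $\omega\le\min\{M/4,L\bar u\}$ for $N$ large.

By Lemma 7 and (14), $F_1(x_n)\le C_1L\bar u^2/n^2=\omega\bar u/4$. If $P\le T$, then Lemma 8 gives

$$F_1(x_n)\ge\min_{u\in\mathbb R}\Big\{\frac L2(u-\bar u)^2+\omega|u|\Big\}=\omega\bar u-\frac{\omega^2}{2L}\ge\frac{\omega\bar u}2,$$

a contradiction. Hence $P>T=Q\sqrt n/(256C_1\chi)$. □

### 4.4. Incomplete recycling

When $\beta_c<1$, inequality (14) also controls $\Delta_c$, and the solver cannot accumulate tolerance. We use this to charge it $T$ products for every few new directions of $f_1$.

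**Theorem 3.** *Let $\beta_c<1$. Under Assumption 2 and for $N$ large, $\mathcal C=\Omega(QN/\chi)$.*

*Proof.* **Step 1: the function $f_1$.** We use a smoothed maximum of affine functions, as in [5, 8]. Let $\ell_1=\Lambda\ell$, $\Gamma=L\ell_1\geq\gamma$, and $J=\lfloor\sqrt\tau n/8\rfloor$. For $N$ large, $J\ge\sqrt\tau n/16$. With $c_j=(2J+1-j)\ell_1$ and orthonormal $e_1,\dots,e_J$, define

$$f_1(\xi)=\max\Big\{\sum_{j=1}^J\lambda_j(c_j-\langle e_j,\xi\rangle)-\frac{\|\lambda\|^2}{2L}:\ \lambda\ge0,\ \sum_j\lambda_j\le\Gamma\Big\}.$$

This function is convex, nonnegative, $L$-smooth and $\Gamma$-Lipschitz. It vanishes at $\bar\xi=\sum_jc_je_j$, and $\|\bar\xi\|^2\le4J^3\ell_1^2\le\Lambda^2\ell^2n^3$.

Choose $e_1$ at the start. Suppose $e_1,\dots,e_j$ exist, $j<J$, and a point with block $\xi$ is submitted to $f$. We create a fresh $e_{j+1}$ if and only if

$$\langle e_i,\xi\rangle>(j-i)\ell_1\quad\text{for all }i\le j. \tag{15}$$

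Let $j'\in\{j,j+1\}$ be the resulting number of vectors. In both cases some $i\le j'$ satisfies $c_i-\langle e_i,\xi\rangle\ge c_{j'}$.

Every later $e_l$ is orthogonal to $\xi$, and $c_l\le c_{j'}-\ell_1$. If the maximizer had $\lambda_l>0$, moving mass from $l$ to $i$ would have directional derivative at least $\ell_1-\lambda_i/L+\lambda_l/L>0$. Thus $\lambda_l=0$, and the existing vectors determine $f_1(\xi)$ and $\nabla f_1(\xi)$. Lemma 7 therefore applies. At most two vectors are created per iteration.

**Step 2: all $J$ vectors are created.** By (14),

$$F_1(x_n)\le JL\ell_1^2\Big(\frac{16J^2}{\tau n^2}+\frac{4C_0n}{\Lambda^2J}\Big)\le\frac12JL\ell_1^2 .$$

If $e_J$ were chosen only after iteration $n$, it would be orthogonal to the $\xi$-block of $x_n$. Taking $\lambda_J=\Gamma$ would then give $F_1(x_n)\ge\Gamma c_J-\Gamma^2/(2L)\ge JL\ell_1^2$, a contradiction.

**Step 3: most iterates have small $\phi$.** All sums in this step run over $k\le n$. Since $\beta_c<1$, inequality (14) gives
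$$\sum t_k^2(\theta_k\Delta_c^k+\rho\|d_k\|^2)=O(\rho\Gamma^2n^3).$$
The function $f$ is $2\Gamma$-Lipschitz, so Lemma 5 and Young's inequality give

$$\sum t_k^2\theta_k\Delta_b^k\le\frac\rho4\sum t_k^2(\|d_k\|^2+\|v_k\|^2)+392\rho\Gamma^2n^3 .$$

Multiply (4) by $t_k^2$ and sum, using $\eta\le L\ell^2$ and
$$t_{k+1}^2\delta_k\le t_k^2\big(\tfrac{\tau\rho}2\|d_k\|^2+\theta_k\Delta_b^k+\theta_k\Delta_c^k\big).$$
After absorbing the term in $\|v_k\|^2$, we obtain

$$\sum t_k^2\big(\rho\|d_k\|^2+\rho\|v_k\|^2+\epsilon_k\big)\le C_2\rho\Gamma^2n^3, \tag{16}$$

where $C_2$ depends only on $\tau,\sigma,\beta_c$. In particular, it does not depend on $\omega$.

Call iteration $k$ *bad* if the expression in parentheses in (16) exceeds $B^2\rho\Gamma^2$. If $m$ iterations are bad, then $t_k\ge k/2$ gives $B^2m^3/12\le C_2n^3$. Fix an integer $B=B(\tau,\sigma,\beta_c)\geq1$ so large that this forces $m\le J/12$. Now choose

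$$\omega=8B^2\Gamma,$$

which is at most $M/4$ for $N$ large.

Suppose $k$ is not bad. Since $\phi$ is constant along $\ker K$, inclusion (3) implies $w_k=K^Tu$ for some $u$. Also,
$$\|w_k\|\le\|v_k\|+\|d_k\|+2\Gamma\le4B\Gamma\le\omega/2,$$
so $\|u\|\le\frac12$ by (13). Testing (3) at the origin gives $\phi(x_k)\le\langle u,Kx_k\rangle+\epsilon_k\le\frac12\phi(x_k)+\epsilon_k$. Therefore

$$\phi(x_k)\le2B^2\rho\Gamma^2\le\omega\ell_1,\qquad\rho\|v_k\|\le B\ell_1. \tag{17}$$

**Step 4: counting products.** Call $j\in\{B+4,\dots,J-1\}$ *regular* if $e_{j+1}$ is created in an iteration $k$ such that none of $k-2,k-1,k$ is bad. Each bad iteration excludes at most six indices. Hence at least $J/2-B-4$ indices are regular.

Let $j$ be regular and put $i=j-B-3$. We claim that more than $T$ products occur between the creation of $e_i$ and that of $e_{j+1}$. Suppose not.

By Lemma 8 and (17), the $\xi$-blocks of $x_{k-2}$ and $x_{k-1}$ have components of magnitude at most $\ell_1$ along $e_i$. This is trivial for $x_{-1}=x_0=0$. By (2) and (17), the component of $y_k$ is then at most $(B+3)\ell_1$. If $e_{j+1}$ is created at $x_k$, then $Kx_k$ has already been computed, so the component of $x_k$ is also at most $\ell_1$. Whether $e_{j+1}$ is created at $y_k$ or at $x_k$, this contradicts (15). The claim follows.

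Each product lies in at most $B+4$ of these intervals. Thus

$$P\ge\frac{J/2-B-4}{B+4}\,T,\qquad T=\frac{Q}{512B^2\Lambda\chi}.$$

Since $J=\Omega(N)$, the theorem is proved. □

### 4.5. Discussion

Theorems 1–3 together answer the question of the introduction.

**Corollary 1.** *Under Assumption 2 and for $N$ large, for all $\beta_a,\beta_b\in[0,1]$,*

$$\mathcal C=\begin{cases}\Theta(QN/\chi),&\beta_c<1\text{ fixed},\\[2pt] \Theta(Q\sqrt N/\chi),&\beta_c=1.\end{cases}$$

| Rule | Weights | $\eta$ | Inner complexity |
|---|---|---|---|
| Relative rule [3] (BT) | $(0,0,0)$ | $0$ | $\Theta(ML^{1/2}R^2\varepsilon^{-3/2})$ |
| Delay with $\Delta_a$ only (BTa) | $(1,0,0)$ | $0$ | $\Theta(ML^{1/2}R^2\varepsilon^{-3/2})$ |
| Full delay (BTabc) | $(1,1,1)$ | $0$ | $\Theta(ML^{1/4}R^{3/2}\varepsilon^{-5/4})$ |
| Full delay with absolute tolerance | $(1,1,1)$ | $\sqrt\tau\varepsilon/(6N)$ | $\Theta(MR\,\varepsilon^{-1})$ |

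Table 1: Worst-case number of products for the best inner solver. Each row is attained with $O(N)$ gradients of $f$.

The lower bounds do not arise from requiring the solver to recognize a solution. With $s_*=3R/4$, none of $x_1,\dots,x_n$ is an $\varepsilon$-solution, and all the products counted in Theorems 2 and 3 are spent on those iterations.

The hard problems depend on $\varepsilon$ and have large dimension. The results are therefore compatible with faster rates under additional structure [11], and with the good performance of the $\Delta_a$ variant in [4].

The gain in Theorem 1 is proved for Algorithm 1, which reports the permitted error as $\epsilon_k$. We do not claim it for the dual solver of [4], which reports its duality gap.

## 5. Conclusions

The delay changes the order of the inner complexity of inexact FISTA. Among the three gaps, whose use goes back to [7], only $\Delta_c$ has this effect, and among fixed weights only $\beta_c=1$ achieves it. Full recycling saves a factor of order $(LR^2/\varepsilon)^{1/4}$ over the best implementation of the undelayed rule.

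We have treated deterministic solvers, a constant stepsize and $\delta_0=0$. Randomized solvers and runs with an active line search are not covered. It also remains open whether the factor $\sqrt{1-\beta_c}$ in Theorem 1 is sharp when $\beta_c$ tends to one as $\varepsilon$ tends to zero.
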